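# Minimum bisection beats the spin glass on random cubic, quartic and some heterogeneous graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that graph bi-partitioning and the $\pm J$ spin glass can have different ground state energies at finite connectivity, even on regular graphs. For random 3-regular and 4-regular graphs with $N$ nodes and $M$ edges, the minimum bisection and the maximum cut add up to at most $M-cN$ for some $c>0$, with high probability along an infinite sequence of sizes. This disproves the conjecture of Zdeborová and Boettcher [J. Stat. Mech. P02020, 2010]. The result follows from a theorem on degree distributions that have a finite second moment, contain degree three or four, and satisfy an explicit generating-function condition. For these, requiring the two parts to have equal total degree does not move the zero-temperature boundary of the spin glass phase. The theorem also covers Poisson degrees with mean in $(2,14]$ and shifted power laws with exponent above three and any mean above two.

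---

A bisection of a graph with $N$ nodes and $M$ edges divides the nodes into two equal halves. Let $\mathcal C_{\min}$ be the smallest number of edges between the halves, and let $\mathcal C_{\max}$ be the largest cut of the graph. Both are NP-hard to compute, so their values on random graphs serve as benchmarks for partitioning heuristics. The minimum also provides a null model for community detection by modularity [1].

Predictions for these values rest on a mapping to a spin glass. Fu and Anderson [2] introduced it for dense graphs. Reichardt and Bornholdt [3] extended it to arbitrary degree distributions by balancing the total degree of the two parts. At fixed finite degree it goes back to Ref. [4].

Zdeborová and Boettcher (ZB) [5] conjectured that the mapping is exact on random regular graphs. In their formulation, the ground state energy of the $\pm J$ model at zero magnetization does not depend on the fraction of negative couplings. In particular,

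$$\mathcal C_{\min}+\mathcal C_{\max}=M+o(N).\tag{1}$$

They noted that degree fluctuations can spoil (1), but argued that nothing distinguishes the two parts of a regular graph.

Rigorous results have so far supported the conjecture. Dembo, Montanari and Sen [6] proved that both sides agree to order $N\sqrt d$ as the degree $d$ grows. Gheissari, Perkins and Yap [7] proved the positive-temperature version up to the reconstruction threshold. Aronow and Lopatto [8] proved that maximum cut and maximum bisection agree at every fixed degree.

We show that (1) is false for $d=3$ and $d=4$. The idea is to increase the ferromagnetic bias until the unconstrained model just beats the spin glass, a boundary studied with the cavity method in Ref. [9]. There we find a ground state whose magnetization is so small that it can be removed by reversing finite clusters at no cost.

Consider $N$ nodes with independent degrees $k_i$ of law $p(k)$, where $\langle k^2\rangle<\infty$. Pair the half-edges uniformly at random, leaving one over if their number is odd. Give the edges independent signs $J_{ij}=\pm1$ of mean $b$ and put

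$$H(S)=\sum_{\text{edges }ij}J_{ij}S_iS_j,\qquad S_i=\pm1 .$$

We call $H$ the energy and always maximize it. A configuration is *balanced* if $|\sum_ik_iS_i|\le k_{\max}$. For regular graphs and even $N$ these are exactly the bisections. In general we take $\mathcal C_{\min}$ over balanced configurations. Define

$$u_N(b)=\frac1N\,\mathbb E\max H,\qquad w_N(b)=\frac1N\,\mathbb E\max_{\rm bal}H,\qquad e_0=\limsup_N u_N(0).$$

Thus $e_0$ is the spin glass value. At $b=-1$ we have $2\,\mathcal C_{\max}=M+\max H$. At $b=1$ we have $2\,\mathcal C_{\min}=M-\max_{\rm bal}H$, and the maximal modularity of a bi-partition satisfies $Q_2\ge\max_{\rm bal}H/(2M)-o(1)$.

The degree distribution enters through $g(z)=\sum_kp(k)z^k$ and

$$R(x,y)=g(x)-\operatorname{Re}g(x+iy)-\frac y2\operatorname{Im}g'(x+iy).\tag{2}$$

**Theorem.** *Let $\langle k^2\rangle<\infty$, $p(3)+p(4)>0$ and $0<b_0\le1$. Assume either that all degrees are at most three, or that $R(x,y)>0$ whenever $x^2+y^2\le1$ and $0<|y|\le b_0$. Then*

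$$\limsup_N w_N(b_0)>e_0\quad\Longleftrightarrow\quad\limsup_N u_N(b_0)>e_0 .$$

**Corollary.** *Let $\langle k\rangle>2$, and let $p$ be one of the following:*

*(a) any distribution on degrees at most four;*

*(b) a Poisson distribution of mean at most $14$;*

*(c) $p(k)\propto(k+\Delta)^{-\kappa}$ for $k\ge1$, with $\Delta>0$ and $\kappa>3$.*

*Then there are $c>0$ and an infinite sequence of even $N$ along which, with probability tending to one,*

$$\mathcal C_{\min}+\mathcal C_{\max}\le M-cN,\qquad Q_2\ge\frac{e_0+c}{\langle k\rangle}.\tag{3}$$

*The same holds for uniformly random simple 3-regular and 4-regular graphs.*

The proof borrows several ideas. Lemmas 1 and 2 are versions of the interpolation method [10,11], which was applied to constrained cuts in Refs. [8,12]. The limiting construction follows the cavity scheme and stochastic stability [13], and Lemma 6 is a zero-temperature form of pinning [14]. Lemma 3 uses asymptotically commuting averages, as in the quantum de Finetti theorem [15]. Lemma 7 uses a surgery in the spirit of Burton and Keane [16], and the sets in Lemma 8 resemble autarkies in satisfiability [17].

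We use some standard estimates without further comment. Switching two pairs changes a maximum by $O(1)$. Hence adding a node of degree $k$ changes the expected unconstrained maximum by $O(k)$, and conditioning on the partner of one half-edge changes it by $O(1)$. An imbalance $I$ can be repaired at cost at most $I+k_{\max}$, and $\mathbb Ek_{\max}^2=o(N)$. By martingale variance bounds, both maxima lie within $o(N)$ of their means with high probability, uniformly in $b$.

We begin with the effect of one coupling. Take any finite set of states with real energies, and let $\Omega_t$ consist of the states within $t$ of the maximum. For two $\pm1$-valued functions $\alpha,\alpha'$ of the state put

$$K^\pm(\alpha,\alpha')=\frac12\int_0^2\Big(\mathbf 1\{\alpha=\alpha'\text{ on }\Omega_t\}\pm\mathbf 1\{\alpha=-\alpha'\text{ on }\Omega_t\}\Big)\,dt .$$

Adding $J\alpha\alpha'$ to the energy raises the maximum by

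$$1-\int_0^2\mathbf 1\{\alpha\alpha'=-J\text{ on }\Omega_t\}\,dt=1-K^++JK^-.\tag{4}$$

Both kernels are positive semidefinite with diagonal one. Indeed, the integrand of $K^+$ is the indicator of an equivalence relation. The integrand of $K^-$ is that indicator times $\alpha(\omega)\alpha'(\omega)$, where $\omega$ is a fixed maximizer.

**Lemma 1.** *Uniformly in $-1\le b\le b'\le1$, we have $u_N(b)\le u_N(b')+o(1)$ and $w_N(b)\le w_N(b')+o(1)$.*

*Proof.* Fix the degrees and leave $L=\lceil\sqrt M\rceil$ pairs unformed, at cost $O(L)$. By (4), the $b$-derivative of the expected maximum is a sum of terms $\mathbb EK^-$, one for each edge, with the kernel computed from the other edges. Given those edges, the endpoints form a uniform pair among more than $2L$ unused half-edges. Positive semidefiniteness bounds each term below by $-1/(2L)$. The total error is $O(\sqrt M)$, whatever the set of allowed configurations. ∎

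Since $w_N\le u_N$, only one implication of the theorem needs proof. Suppose from now on that

$$\limsup_N u_N(b_0)>e_0,\qquad\limsup_N w_N(b_0)\le e_0.\tag{5}$$

We perturb the graph by a vanishing fraction of extra objects. A *gadget* $\Gamma$ is a finite set of states $\tau$ with rational energies $H_\Gamma(\tau)$ and finitely many *legs* carrying values $\xi_a(\tau)=\pm1$. We need four examples:

- A *pin* has one state, zero energy and one leg.
- A *star* has one spin $s$, zero energy and legs $J_1s,\dots,J_ks$.
- A *wire* has one spin $\tau$, energy $-1$ and one leg $\tau$.
- A *bond* $B_J$ has one spin $\tau$, energy $-1$ and legs $\tau,J\tau$.

Since $\max_\tau\tau(\alpha+\alpha')-1=\alpha\alpha'$, a bond acts as an edge of sign $J$. For the same reason, coupling to the spin of a wire is equivalent to coupling to the partner of its leg.

Enumerate all gadgets. The system $\mathcal S(r,\lambda,b)$ contains a Poisson$(\lambda)$ number of nodes and independent Poisson$(r)$ numbers of each of the first $r$ gadgets. All half-edges and legs are paired uniformly. A pair of half-edges receives a sign of mean $b$, and any other pair receives the sign $+1$. Each pair contributes its sign times the product of its two values. Let $\lambda h(\lambda,b)$ be the expected maximal total energy.

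For fixed $r$ we have $h(\lambda,b)-u_{\lfloor\lambda\rfloor}(b)\to0$. By (5), for large $r$ there are therefore arbitrarily large $\lambda_0$ with $h(\lambda_0,b_0)>e_0+1/r$ and $h(\lambda,0)<e_0+1/r$ for all $\lambda\ge\lambda_0$.

Follow the path $\lambda=\lambda_0e^{rs}$, $b=b_0-s$, and stop at the first point $(\lambda_r,b_r)$ where $h=e_0+1/r$. There $dh/ds\le0$, so $r\lambda\,\partial_\lambda h\le\partial_bh\le\langle k\rangle/2$. The resulting system $\mathcal S_r$ satisfies

$$h=e_0+1/r,\qquad\partial_\lambda(\lambda h)\le e_0+O(1/r).\tag{6}$$

Choose $\lambda_0$ so large, depending on $r$, that $\lambda_r/r\to\infty$ and the gadgets have total size and energy $o(\lambda_r/r)$. By (5), Lemma 1 and concentration, we can also ensure that in $\mathcal S_r$

$$\mathbb P\Big(\max-\max_{\rm bal}\ge\frac{\lambda_r}{2r}\Big)\to1 .\tag{7}$$

Balance refers to the nodes only. We shall contradict (7).

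Write $\mathcal S_r+\Gamma$ for the system with one more copy of $\Gamma$, paired afresh. Along a subsequence, $b_r\to b\in[0,b_0]$, and all of the following limits exist.

- $\varphi(\Gamma)$ is the limiting increase of the expected maximum when $\Gamma$ is added. Likewise, $\varphi_k$ is the increase for a node of degree $k$.
- $f_k(\xi)$, for $\xi\in\{\pm1\}^k$, is the joint limit in law of the maxima with $k$ added pins of values $\xi$, using one pairing for all $\xi$. We subtract the average over $\xi$, so $f_k$ is bounded. Its law is invariant under permuting the pins.

For a gadget with $k$ legs put $F_\Gamma(\tau)=H_\Gamma(\tau)+f_k(\xi(\tau))$. This is the limiting best energy given $\tau$, always considered up to an additive constant. Let $q(k)=kp(k)/\langle k\rangle$. The limits have two properties.

**(P1)** We have $\varphi(\Gamma+\Gamma')=\varphi(\Gamma)+\varphi(\Gamma')$, and $\max_{\tau'}F_{\Gamma+\Gamma'}(\cdot,\tau')$ has the law of $F_\Gamma$.

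**(P2)** Obtain $\Gamma^*$ from $\Gamma$ by replacing a leg $\xi$ with a new spin $s$, an energy term $\xi s$, and legs $J_1s,\dots,J_{k-1}s$. Here $k$ has law $q$ and the signs are independent with mean $b$. Then $\varphi(\Gamma)=\mathbb E[\varphi(\Gamma^*)-\varphi_k]$, and $\max_sF_{\Gamma^*}(\cdot,s)$ has the law of $F_\Gamma$.

For (P1), shifting a Poisson variable of diverging mean by a constant changes its law by $o(1)$ in total variation. The expected increments, given the numbers of nodes and gadgets, are bounded.

For (P2), reveal the partner of the leg. With probability tending to $q(k)$, it belongs to a node of degree $k$ whose other half-edges lead to nodes. What remains is a system with one node fewer, which again has asymptotically the same law. The remaining cases contribute $o(1)$, because conditioning on a partner changes the expectation by $O(1)$.

Let $V_k(\beta)$ be the mean of $\varphi$ for a star with $k$ independent signs of mean $\beta$, and put $V=\sum_kp(k)V_k$. Then $\varphi_k=V_k(b)$. The derivative in (6) is the mean gain from one more node, so

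$$V(b)\le e_0.\tag{8}$$

Applying (P2) to a bond produces a star with one prescribed sign. Since the mean of $\varphi$ is affine in the mean of each sign,

$$\varphi(B_J)=(J-b)A,\qquad A=\frac1{\langle k\rangle}\sum_kp(k)V_k'(b).\tag{9}$$

Thus $A$ measures the preference of the system for ferromagnetic edges. We show that it vanishes by comparing (8) with an upper bound on $e_0$.

Let $\Theta$ be a random gadget with a distinguished $\pm1$-valued *output*. Assume that its number of legs and its maximal absolute energy are integrable. Form $\mathsf V_\Theta$ by coupling a new spin to the outputs of $k$ independent copies, where $k$ has law $p$. Form $\mathsf E_\Theta$ by coupling the outputs of two independent copies. All these couplings have fair random signs.

**Lemma 2.** *For every such $\Theta$,*

$$e_0\le\mathbb E\varphi(\mathsf V_\Theta)-\frac{\langle k\rangle}2\,\mathbb E\varphi(\mathsf E_\Theta).\tag{10}$$

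*Proof.* Take $N$ new nodes with $D$ unpaired half-edges in total, and add $D$ copies of $\Theta$ to $\mathcal S_r$. Condition on all of this. We have two sets of size $D$, the outputs and the new half-edges. Put $L=\lceil D^{2/3}\rceil$ and insert $D-2L$ couplings with fair signs between disjoint random pairs.

In scheme $j$, the first $j$ pairs join the two sets. Each other pair lies within one set, chosen by a fair coin. Except with probability $\exp(-\Omega(D^{1/3}))$, at least $L$ elements of each set stay unused. On the exceptional event we insert nothing.

Schemes $j$ and $j+1$ differ in one pair, which we insert last. Let $\mu,\mu'$ be uniform on the unused elements of the two sets. By (4), the expected advantage of scheme $j+1$ is

$$\tfrac12\,\mathbb EK^+(\mu-\mu',\mu-\mu')+O(1/L)\ge-O(1/L).$$

Sum over $j$ and complete the two extreme pairings at cost $O(L)$.

One extreme adds $N$ copies of $\mathsf V_\Theta$ to $\mathcal S_r$. The other adds $\lfloor D/2\rfloor$ copies of $\mathsf E_\Theta$, at most one spare $\Theta$, and a separate spin glass on $N$ nodes. Letting $r\to\infty$ and using (P1) gives

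$$Nu_N(0)+\tfrac12N\langle k\rangle\,\mathbb E\varphi(\mathsf E_\Theta)\le N\,\mathbb E\varphi(\mathsf V_\Theta)+O(N^{2/3}).$$

Divide by $N$ and let $N\to\infty$. ∎

The next lemma expresses all stars through a single measure.

**Lemma 3.** *There are a constant $\ell$ and a positive measure $\nu$ on the disc $x^2+y^2\le1$, with $\int(1-x)\,d\nu\le1$, such that a star with independent signs of means $\beta_1,\dots,\beta_k$ satisfies*

$$\mathbb E\varphi=k\ell+\int\Big(1-\operatorname{Re}\prod_{a=1}^k(x+i\beta_ay)\Big)\,d\nu.\tag{11}$$

*Proof.* Let $\ell$ be the average of $\varphi$ over the two pins. For a star with signs $\xi$, put $Z(\xi)=f_k(-\xi)-f_k(\xi)$. Writing a maximum of two numbers as their mean plus half their distance, (P1) gives

$$\varphi=k\ell+\tfrac12\mathbb E|Z|=k\ell+\frac1\pi\int_0^\infty\frac{1-\mathbb E\cos tZ}{t^2}\,dt.\tag{12}$$

On $L^2(\{\pm1\}^n)$ with the uniform probability measure, let $T_a$ reverse coordinate $a$, and put

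$$X=\frac1n\sum_aT_a,\qquad Y=-\frac in\sum_a\xi_aT_a .$$

These are self-adjoint contractions whose commutator has norm $O(1/n)$. Moreover,

$$X^2+Y^2=\frac2n+\frac1{n^2}\sum_{a\ne a'}(1-\xi_a\xi_{a'})T_aT_{a'} .$$

This symmetric matrix has nonnegative entries and row sums at most $1+2/n$, so its norm is at most $1+2/n$.

Fix $t$ and let $\psi=e^{itf_n}$. In a product of $k$ of these operators, repeated indices contribute $O(1/n)$. The pins that are not reversed can be dropped by (P1). Hence, with $\xi$ uniform,

$$\lim_{n\to\infty}\mathbb E\langle\psi,(iY)^jX^{k-j}\psi\rangle=\mathbb E\big[\xi_1\cdots\xi_j\,e^{itZ(\xi)}\big].$$

These limits define a normalized linear functional on polynomials in commuting variables $x,y$. It is nonnegative on $P^2$ and on $(1-x^2-y^2)P^2$ for every real polynomial $P$. In the associated Hilbert space, multiplication by $x$ and $y$ gives commuting self-adjoint operators with $x^2+y^2\le1$. By the spectral theorem, the functional is integration against a probability measure $\nu_t$ on the disc. Its moments are continuous in $t$.

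Expanding the density $\prod_a(1+\beta_a\xi_a)$ of the biased signs gives $\mathbb Ee^{itZ}=\int\prod_a(x+i\beta_ay)\,d\nu_t$. Now (11) follows from (12) with $\nu=\pi^{-1}\int_0^\infty\nu_t\,t^{-2}dt$. For $k=1$ we have $|Z|\le2$, which gives $\int(1-x)\,d\nu\le1$. ∎

**Lemma 4.** *We have $A=0$.*

*Proof.* Both $x^k-\operatorname{Re}(x+i\beta y)^k$ and its $\beta$-derivative are at most $k^2y^2\le2k^2(1-x)$ in absolute value. We may therefore sum over $k$ and differentiate in (11). This gives

$$\langle k\rangle A=V'(b)=\int y\operatorname{Im}g'(x+iby)\,d\nu .$$

If $b=0$, this vanishes. For $b>0$ we show that $y=0$ almost everywhere.

Take $\Theta$ to be a wire, with its spin as output. Equations (8), (9) and (10) give

$$V(b)\le e_0\le V(0)+\tfrac b2V'(b).\tag{13}$$

By (11), the left side minus the right side equals $\int R(x,by)\,d\nu$. Under the positivity assumption on $R$, this forces $y=0$.

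If all degrees are at most three, then $R\equiv0$, so (13) consists of equalities. Let $\Theta$ now be an isolated spin with probability $\epsilon$, and a wire otherwise. The gadget $\mathsf E_\Theta$ is equivalent to $\mathsf V_\Theta$ with $k=2$ and energy lowered by one. With $x_\epsilon=x+\epsilon(1-x)$, the bound (10) becomes

$$e_0\le\frac{\langle k\rangle}2+\int\Big[1-g(x_\epsilon)-\frac{\langle k\rangle}2(1-x_\epsilon^2)\Big]d\nu .$$

Equality holds at $\epsilon=0$, so the derivative there is nonnegative:

$$\int\big(\langle k\rangle x-g'(x)\big)(1-x)\,d\nu\ge0 .$$

Apply (P2) to the stars with one and with two fair signs, and subtract. By (11),

$$\langle k\rangle\int x(1-x)\,d\nu=\int\operatorname{Re}g'(x+iby)\,(1-x)\,d\nu .$$

Together these give $-3p(3)b^2\int y^2(1-x)\,d\nu\ge0$. Since $p(3)>0$, and $x=1$ implies $y=0$, again $y=0$ almost everywhere. ∎

The vanishing of this one number restores the full gauge symmetry of the limit.

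**Lemma 5.** *Negating one leg of a gadget does not change $\varphi$. The law of $f_k$ is invariant under negating any one argument.*

*Proof.* Delete the leg, keep its value $\xi$ as a function of the state, and add $n$ wires with spins $\tau_1,\dots,\tau_n$. Coupling $\pm\xi$ to $\tau_a$ restores the leg with either sign. Coupling two wires creates a bond. By (4) and (P1), the two values of $\varphi$ differ by $2\lim\mathbb EK^-(\xi,\tau_a)$, while $\lim\mathbb EK^-(\tau_a,\tau_{a'})=A=0$ for $a\ne a'$. The Cauchy–Schwarz inequality for $K^-$ gives

$$\Big(\frac1n\sum_aK^-(\xi,\tau_a)\Big)^2\le\frac1{n^2}\sum_{a,a'}K^-(\tau_a,\tau_{a'}).$$

The difference is therefore at most $2/\sqrt n$ for every $n$, so it is zero.

Apply this to the gadget with states $\xi\in\{\pm1\}^k$, legs $\xi_a$ and arbitrary rational energies $c_\xi$. The function $c\mapsto\mathbb E\max_\xi(c_\xi+f_k(\xi))$ is unchanged when an argument of $f_k$ is negated. By continuity this holds for real $c$. Its one-sided partial derivatives are the joint distribution functions of the differences of $f_k$, so it determines their law. ∎

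**Lemma 6.** *The set of maximizers of $F_{\Gamma+\Gamma'}$ is almost surely a Cartesian product.*

*Proof.* Add a rational bonus $\eta>0$ to a state $\tau_0$ of $\Gamma$. By (P1), the expected number of states of $\Gamma'$ that occur in maximizers does not depend on $\eta$.

Let $\eta\downarrow0$. If $\tau_0$ occurs in no original maximizer, this set of states is eventually the original one. Otherwise it is eventually the subset that occurs together with $\tau_0$. By bounded convergence, that subset is almost surely the whole set. ∎

We can now describe the ground states locally. Let $\mathbb T$ be the tree whose root has degree law $p$ and whose other nodes have degree law $q$. A finite subtree $U$ is a gadget, with all couplings $+1$ and a leg for every edge leaving it. By (P2) and Lemma 5, the laws of $F_U$ are consistent as $U$ grows.

Thus $\mathbb T$ carries a random nonempty closed set $\mathcal G\subset\{\pm1\}^{\mathbb T}$. Given $U$ and the degrees of its nodes, the projection of $\mathcal G$ to $U$ is distributed as the set of maximizers of $F_U$. The same construction applies to trees rooted at an edge and to several independent trees. It has the following properties.

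- The description does not refer to the root, so $(\mathbb T,\mathcal G)$ is unimodular [18]. We may therefore count paths from any of their nodes or edges.
- Several trees, with their sets $\mathcal G_i$, are exchangeable. Their joint set is $\prod_i\mathcal G_i$ by Lemma 6. Replacing one $\mathcal G_i$ by $-\mathcal G_i$ preserves the joint law by Lemma 5.
- Two elements of $\mathcal G$ that agree at a node can exchange a branch at that node and remain in $\mathcal G$. Indeed, fixing the spin turns the branches into separate gadgets, and Lemma 6 applies.
- No finite modification of an element of $\mathcal G$ increases its energy.

Call a node *loose* if it takes both values in $\mathcal G$. Draw an arrow $u\to v$ between adjacent loose nodes if $S_u\le S_v$ throughout $\mathcal G$. Negating $\mathcal G$ reverses all arrows.

We also need a surgery, which we call *pinching*. Take two trees rooted at edges $u_1v_1$ and $u_2v_2$, and delete these edges. If $p(4)>0$, join the four endpoints to a new node. Otherwise join $u_i,v_i$ to a new node $z_i$, and join $z_1$ to $z_2$. The result is the node-rooted or edge-rooted tree conditioned on an event of positive probability.

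Truncations of the old and new trees have the same legs, so we can use the same functions $f_k$ for both. We have $z(S_u+S_v)\le1+S_uS_v$, with equality exactly when $z\in\{S_u,S_v\}$. Hence the new set $\mathcal G$ is

$$\big\{(S^1,S^2,z):\ S^i\in\mathcal G_i,\ z\in\{S^i_{u_i},S^i_{v_i}\}\text{ for }i=1,2\big\}\tag{14}$$

whenever this set is nonempty. Here $z$ is the common spin of the new nodes.

**Lemma 7.** *Almost surely, only finitely many nodes can be reached from any node by following arrows, and only finitely many by following them backwards.*

*Proof.* A *conflict* is a pair of assignments $S_v=s$ and $S_w=s'$ that each occur in $\mathcal G$ but never together. Let $n_j<\infty$ be the expected number of conflicts between the root and nodes at distance $j$. We first show that $n_j$ cannot tend to infinity.

Let $\Theta$ be a branch of $m$ generations with degree law $q$, whose output is the spin of its first node. If it has at most $L$ nodes, mark at most one assignment $(w,s)$ in it, each with probability $\epsilon\le1/(2L)$. A mark adds $\eta\mathbf 1\{S_w=s\}$ to the energy, with $\eta>0$ rational. By Lemma 5 we may replace the fair signs in (10) by $+1$. Expand the right side of (10) in $\epsilon$.

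By (P2), the constant term is $V(b)\le e_0$, since the contributions $\varphi_k$ of the branch nodes cancel. The linear term also cancels by (P2): a marked branch has the same environment in law whether it is viewed from a node or from an edge. The coefficient of $\epsilon^2$ must therefore be nonnegative. The expansion is justified by $\langle k^2\rangle<\infty$, because each mark changes the maximum by at most $\eta$.

As $\eta\downarrow0$, the gain from two marks minus their separate gains, divided by $\eta$, tends to $-1$ for a conflict and to $0$ otherwise. Let $\eta\downarrow0$ and then $L\to\infty$. Counting conflicts by unimodularity gives

$$\sum_{i,j=0}^{m-1}n_{i+j+2}\le\sum_{i,j=0}^{m-1}n_{i+j+1},\qquad\text{that is,}\qquad\sum_{j=m+1}^{2m}n_j\le\sum_{j=1}^mn_j .\tag{15}$$

Thus $\sum_{j\le m}n_j\le mn_1$ whenever $m$ is a power of two.

Suppose the lemma fails. By König's lemma and symmetry, with positive probability the root edge starts an infinite self-avoiding path of arrows. By exchangeability, this happens in two trees at once with positive probability. Negate the second set $\mathcal G_2$. We then have root arrows $u_i\to v_i$, with an infinite path leaving $v_1$ and another entering $u_2$.

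Pinch these edges. Either tree can supply either value of $z$, so (14) projects onto all of each $\mathcal G_i$. All arrows on the retained edges survive. The new nodes are loose and satisfy $S_{u_i}\le z\le S_{v_i}$. We obtain a two-sided infinite self-avoiding path of arrows, which we call a *line*.

The root edge therefore lies on a line with positive probability. Pinching two such edges produces a *fork*, meaning an arrow that can be continued along lines by two different next edges. Hence forks have some density $\delta>0$ per node.

Let $l_j$ be the density of directed segments of length $j$ contained in lines. Every such segment extends forward, and it does so in at least two ways if it ends in a fork. Every fork ends at least one segment of each length. Thus $l_{j+1}\ge l_j+\delta$. The endpoints of a segment are in conflict, so $n_j\ge l_j\to\infty$. This contradicts (15). ∎

**Lemma 8.** *Let $C$ consist of a loose node $v$ and all nodes reachable from it by arrows. For any $S\in\mathcal G$, setting the spins in $C$ to $+1$ does not lower the energy. The same holds with backward arrows and the value $-1$.*

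*Proof.* Choose $S'\in\mathcal G$ with $S'_v=1$, so that $S'=1$ on $C$. Let $w\notin C$ be a loose neighbour of $u\in C$. There is no arrow $u\to w$, so some element of $\mathcal G$ has spin $+1$ at $u$ and $-1$ at $w$. By exchanging finitely many branches, we may assume that $S'=-1$ at all loose neighbours of $C$.

The all-plus assignment on $C$ is optimal for the boundary values of $S'$. Every $S\in\mathcal G$ has boundary values at least as large. Raising a boundary spin benefits the all-plus assignment at least as much as any other, so it remains optimal. ∎

We now return to the finite systems $\mathcal S_r$. Let $\Omega$ be the set of states within $t_r$ of the maximum, where $t_r\to0$ slowly. Balls of fixed radius around two random nodes are disjoint trees with high probability. Removing them changes the numbers of nodes by a tight amount, so their best energy functions converge in law to those defined above.

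For sufficiently slow $t_r$, the projections of $\Omega$ to all such balls therefore converge as well. Multiply each spin by the product of the signs on the path to its root. By Lemma 5, the limit is then $\mathcal G_1\times\mathcal G_2$, and the signs are independent of it.

Define loose nodes with respect to $\Omega$. A *literal* is an assignment $(v,s)$ at a loose node. For adjacent loose nodes, write $(u,s)\Rightarrow(v,J_{uv}s)$ if the first assignment forces the second in $\Omega$. The *closure* of a literal consists of itself and all literals reachable in this way.

Call a closure *safe* if imposing it on any state of $\Omega$ does not lower the energy. A finite closure and its safety are determined by a finite ball. By Lemmas 7 and 8, the expected number of literals with unsafe closure is $o(\lambda_r)$.

Give the literals independent uniform weights in $[0,1]$. At every loose node $v$, choose the literal $(v,\rho_v)$ whose closure has the smaller total weight. At every other node, let $\rho_v$ be its fixed value.

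These choices are consistent. If $(w,s')$ lies in the closure of $(v,s)$, then its closure is contained in that of $(v,s)$. By contraposition, the closure of $(w,-s')$ contains that of $(v,-s)$. So if $(v,s)$ is chosen, $(w,s')$ is chosen too.

Start from a maximizer and impose all safe chosen closures in turn. The result $S^*$ is still an exact maximizer, and it agrees with $\rho$ at all but $o(\lambda_r)$ nodes.

Negating $\mathcal G_2$ and exchanging the weights of opposite literals negates $\rho$ on the second tree and preserves the joint law. Thus, for two random nodes $v,w$, the mean of $k_vS_v^*\,k_wS_w^*$ tends to zero. It follows that

$$\sum_vk_vS^*_v=o(\lambda_r)\quad\text{in probability}.\tag{16}$$

It remains to remove this imbalance without losing energy. Call a connected set of nodes *neutral* if $S^*$ is constant on it, its total degree lies between $1$ and $L$, it touches no gadget, and reversing it leaves the energy unchanged. We claim that for some fixed $L$ the nodes in neutral sets have positive expected density.

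By (5), $e_0<\langle k\rangle/2$. By (6), a positive expected fraction of the edges is therefore unsatisfied in a maximizer. So with positive probability the root edge is unsatisfied in some element of $\mathcal G$. Pinching two such edges gives a loose node by (14). Loose nodes of positive degree thus have positive density.

For such a node $v$, impose the closure of $(v,-S_v^*)$ on $S^*$. With high probability this closure is safe and lies in a tree-like ball without gadgets. The energy is then unchanged. The components of the reversed set contribute additively and none can increase the energy, so each can be reversed alone at no cost.

The component containing $v$ has constant spin after the gauge transformation. In the limit the signs are independent of this component, and each is $+1$ with probability at least $1/2$. With positive probability, the component is therefore constant in the original spins. This proves the claim.

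The argument for (16) also shows that the numbers of nodes in positive and in negative neutral sets differ by $o(\lambda_r)$. With probability bounded away from zero, both are therefore of order $\lambda_r$. Each neutral set meets or neighbours only boundedly many others. We can thus select order $\lambda_r$ disjoint, mutually non-adjacent neutral sets of the majority sign.

Reverse them one at a time until the imbalance (16) is at most $L$. This costs nothing. If the state is still unbalanced, then $k_{\max}<L$, and the remaining repair costs at most $2L$. Hence $\max-\max_{\rm bal}\le2L$ with probability bounded away from zero. This contradicts (7) and proves the theorem. ∎

We finally apply the theorem to the three ensembles of the corollary. If $\langle k\rangle>2$, a union bound over the $2^N$ configurations gives $e_0<\langle k\rangle/2=\lim u_N(1)$. The theorem then gives $\limsup w_N(1)>e_0$ whenever its hypothesis holds with $b_0=1$.

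In case (a), the terms of $g$ of degree at most three do not contribute to (2), and $R=p(4)y^4$. One of the two alternatives in the theorem therefore holds.

In case (b), with $\theta=\langle k\rangle y/2$,

$$R=2e^{-\langle k\rangle(1-x)}\sin\theta\,(\sin\theta-\theta\cos\theta).$$

This is positive for $0<|\theta|<\pi$, so we can take $b_0=\min(1,6.25/\langle k\rangle)$. If $b_0<1$, the all-plus state gives $\liminf u_N(b_0)\ge3.125$. The subgaussian maximal inequality gives $e_0\le\sqrt{\langle k\rangle\ln2}<3.12$. The theorem and Lemma 1 again yield $\limsup w_N(1)>e_0$.

In case (c), $p(k)$ is proportional to $\int_0^\infty t^{\kappa-1}e^{-(k+\Delta)t}\,dt$. Up to an additive constant, $g$ is therefore a positive mixture of the functions $1/(1-az)$ with $0<a<1$. For each of them,

$$R=\frac{a^4y^4}{(1-ax)\big((1-ax)^2+a^2y^2\big)^2},$$

which is positive for $y\ne0$.

In all three cases, $w_N(1)\ge e_0+3c$ along an infinite sequence for some $c>0$. We may take $N$ even, since $w_{N+1}-w_N\to0$. Lemma 1 gives $u_N(-1)\le e_0+o(1)$. Concentration and the formulas for $\mathcal C_{\min}$, $\mathcal C_{\max}$ and $Q_2$ now give (3). For fixed regular degree, the pairing is simple with probability bounded away from zero and is then uniform, so (3) also holds for simple graphs. ∎

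In conclusion, the spin glass underestimates how well these random graphs can be bisected, by an amount linear in $N$ along a sequence of sizes. It likewise underestimates their two-part modularity. On cubic and quartic graphs, the constrained energy exceeds the spin glass value for exactly those positive biases at which the unconstrained energy does, in the $\limsup$ sense of the theorem. No degree fluctuations are needed for this effect.

The proof gives no numerical value for $c$, and it does not show that (3) holds for every large $N$. It does not cover regular degrees $d\ge5$, where $R$ changes sign. The result is consistent with the large-degree asymptotics of Ref. [6], which allow a gap at each fixed degree.

**References**

[1] M. E. J. Newman and M. Girvan, Phys. Rev. E **69**, 026113 (2004).

[2] Y. Fu and P. W. Anderson, J. Phys. A **19**, 1605 (1986).

[3] J. Reichardt and S. Bornholdt, *Partitioning and modularity of graphs with arbitrary degree distribution*, arXiv:cond-mat/0606295.

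[4] M. Mézard and G. Parisi, Europhys. Lett. **3**, 1067 (1987); K. Y. M. Wong and D. Sherrington, J. Phys. A **20**, L793 (1987).

[5] L. Zdeborová and S. Boettcher, J. Stat. Mech. P02020 (2010).

[6] A. Dembo, A. Montanari and S. Sen, Ann. Probab. **45**, 1190 (2017).

[7] R. Gheissari, W. Perkins and C. Yap, arXiv:2511.16620.

[8] P. M. Aronow and P. Lopatto, arXiv:2609.19057.

[9] T. Castellani, F. Krzakala and F. Ricci-Tersenghi, Eur. Phys. J. B **47**, 99 (2005).

[10] F. Guerra, Commun. Math. Phys. **233**, 1 (2003); S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

[11] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013); J. Salez, Combin. Probab. Comput. **25**, 436 (2016).

[12] B. Huang, Electron. Commun. Probab. **23**, paper 51 (2018).

[13] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003); M. Aizenman and P. Contucci, J. Stat. Phys. **92**, 765 (1998).

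[14] A. Coja-Oghlan and W. Perkins, Commun. Math. Phys. **372**, 441 (2019).

[15] E. Størmer, J. Funct. Anal. **3**, 48 (1969).

[16] R. M. Burton and M. Keane, Commun. Math. Phys. **121**, 501 (1989).

[17] B. Monien and E. Speckenmeyer, Discrete Appl. Math. **10**, 287 (1985).

[18] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).
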